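# Extra-Gradient and Optimistic Gradient Descent with AdaGrad Step Sizes Can Converge in Iterates Arbitrarily Slowly: Sharp Rates under Time Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Antonakopoulos, Farina and Cevher obtained a last-iterate rate of $o(1/\sqrt T)$ for the extra-gradient and optimistic gradient methods in monotone Lipschitz variational inequalities (VIs). Their AdaGrad-type step size multiplies the $j$-th accumulated term by $j$. We show that this weight is necessary and that the resulting rate is sharp.

Without the weight there is no last-iterate rate at all. Given the step size policy and any sequence decreasing to zero, we construct a strongly monotone VI in the plane, with condition number arbitrarily close to one, on which the error exceeds that sequence infinitely often from an open set of starting points. With weights $j^p$, $0\le p<2$, and the usual square root, the exact rate is $o(T^{-\min\{p,2-p\}/2})$. Among nondecreasing doubling weights, the policy guarantees $O(1/\sqrt T)$ on every instance if and only if the weight is of order $j$. Each lower bound holds along a subsequence on one fixed instance with an exact oracle.

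## 1. Introduction

Monotone variational inequalities cover convex minimization, convex-concave saddle-point problems and equilibrium computation in monotone games. Their standard solvers are the extra-gradient method (EG) of Korpelevich [13] and the optimistic method (OGDA) of Popov [16]. With a suitable constant step size, the last iterate of either method converges at rate $O(1/\sqrt T)$ [6, 12]. This order is optimal for EG when the instance may depend on $T$ [11]. Under strong monotonicity, convergence is linear [9, 19].

Choosing such a step size requires the Lipschitz constant. AdaGrad-type policies [8] avoid this by shrinking the step according to a running sum of observed squared quantities. Two results on these policies are our starting point.

- Bach and Levy [3] and Antonakopoulos, Belmega and Mertikopoulos [1] showed that unweighted sums give essentially optimal rates for *averaged* iterates. For the last iterate, [1] proves convergence under a coherence assumption, without a rate.
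- Antonakopoulos, Farina and Cevher [2] multiplied the $j$-th term of the sum by $j$ and obtained the *last-iterate* rate $o(1/\sqrt T)$ on every fixed monotone Lipschitz VI.

The factor $j$ fits the Lyapunov function in [2], so it could be an artifact of that proof. One could also hope that the adaptive methods converge linearly on well-conditioned problems, as their constant-step versions do.

**Contributions.** We rule out both possibilities:

> *With unweighted AdaGrad step sizes, EG and OGDA admit no last-iterate rate, even over planar strongly monotone VIs and even with instance-dependent constants.*

More precisely, our results are the following.

1. For any nondecreasing doubling weight $w$, no policy in a class containing those of [1, 2, 3] can guarantee a distance to the solution better than $o(w(T)^{-1/2})$. The instance is planar, has condition number close to one, and is chosen after the policy. Variants give the same bound for the restricted gap in $\mathbb R^3$, and for the distance in a zero-sum game on $\mathbb R^2\times\mathbb R^2$.
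2. For EG with the policy of [2] and any such weight, one strongly monotone instance is slow for every initial step size in a prescribed compact interval. The policy itself drives the step to the bad value.
3. For the policy of [2], we determine the exact rate for every power weight that admits a polynomial rate. We also show that, among nondecreasing doubling weights, only $w(j)\asymp j$ guarantees $O(1/\sqrt T)$.

## 2. Problem Setup and Notation

### 2.1. The Variational Inequality Problem

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex, and let $A:\mathcal X\to\mathbb R^d$ be monotone and $L$-Lipschitz. We consider the problem

$$\text{find }x^*\in\mathcal X\text{ with }\langle A(x^*),x-x^*\rangle\ge0\text{ for all }x\in\mathcal X,\tag{VI}$$

and always assume that it has a solution. If $A-\mu\,\mathrm{id}$ is monotone for some $\mu>0$, then $A$ is $\mu$-strongly monotone, with condition number $L/\mu$.

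### 2.2. Restricted Gap Function and Tangent Residual

A *test domain* is a compact convex set $\mathcal C\subseteq\mathcal X$ containing a neighborhood in $\mathcal X$ of a solution. Writing $\mathcal N_{\mathcal X}$ for the normal cone, we measure accuracy by

$$\mathrm{Gap}_{\mathcal C}(x)=\sup_{x'\in\mathcal C}\langle A(x'),x-x'\rangle,\qquad r(x)=\min_{c\in\mathcal N_{\mathcal X}(x)}\|A(x)+c\|.$$

Monotonicity gives

$$0\le \mathrm{Gap}_{\mathcal C}(x)\le r(x)\sup_{x'\in\mathcal C}\|x-x'\|.\tag{1}$$

### 2.3. The Methods and Their Step Size Policies

Starting from $x_1\in\mathcal X$, both methods iterate

$$y_t=\Pi_{\mathcal X}\big(x_t-\gamma_tA(\hat x_t)\big),\qquad x_{t+1}=\Pi_{\mathcal X}\big(x_t-\gamma_tA(y_t)\big).$$

Here $\hat x_t=x_t$ for (EG), and $\hat x_t=y_{t-1}$ with $y_0=x_1$ for (OGDA). Set $d_t=\|x_{t+1}-y_t\|$ and $d_0=0$.

A *weight* is a nondecreasing function $w:[1,\infty)\to[1,\infty)$ that is doubling, meaning $w(2t)\le Dw(t)$ for some constant $D$. Given $S_1,q>0$, define

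$$\gamma_t=S_t^{-q},\qquad S_t=S_1+\sum_{j<t}w(j)\,d_j^2.\tag{Adapt}$$

The policy of [2] has $w(j)=j$, and its main version has $q=1/2$.

Our first lower bound covers a wider class of accumulating policies:

$$\gamma_t=\Phi\Big(\sum_{j<t}w(j)\psi_j\Big),\qquad 0\le\psi_j\le\Lambda(\gamma_j)\big(\|A(\hat x_j)\|^2+\|A(y_j)\|^2\big).\tag{Acc}$$

The functions $\Phi:[0,\infty)\to(0,\infty)$ and $\Lambda:(0,\infty)\to(0,\infty)$ are continuous, and $\psi_j$ is computed from the first $j$ iterations. This class contains (Adapt). With $w\equiv1$ it also contains:

- AdaGrad-Norm, where $\psi_j=\|A(y_j)\|^2$;
- the Euclidean policy of [1], where $\psi_j=\|A(y_j)-A(x_j)\|^2$ along (EG);
- the Euclidean policy of [3], where $\psi_j$ is a multiple of $(d_j^2+\|y_j-x_j\|^2)/\gamma_j^2$.

## 3. Sharp Rates for Adaptive (EG)/(OGDA)'s Last Iterate Convergence

As in [2], the instance stays fixed while $T\to\infty$. We ask:

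> *Which last-iterate rate does a given weight guarantee?*

There are two obstructions. A light weight fails to register brief excursions away from the solution. A heavy weight shrinks the step size even when it is already stable.

### 3.1. Lower Bounds under Strong Monotonicity

Let $(\nu_T)$ be a positive nonincreasing sequence with

$$\liminf_{T\to\infty}\sqrt{w(T)}\,\nu_T=0.\tag{2}$$

**Theorem 1.** *Fix (EG) or (OGDA), a policy (Acc), a sequence satisfying (2), and $\kappa>1$. Then the following hold.*

*(a) There is a strongly monotone Lipschitz operator on $\mathbb R^2$, with solution $0$ and condition number at most $\kappa$, such that from every point of a nonempty open set the iterates converge to $0$ and*

$$\limsup_{T\to\infty}\frac{\|x_T\|}{\nu_T}=\limsup_{T\to\infty}\frac{r(x_T)}{\nu_T}=\infty.\tag{3}$$

*(b) There are a monotone Lipschitz operator on $\mathbb R^3$ with unique solution $0$, and a starting point, such that $\limsup_T\mathrm{Gap}_{\mathcal C}(x_T)/\nu_T=\infty$ for every test domain.*

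*(c) There are a strongly convex-strongly concave zero-sum game on $\mathbb R^2\times\mathbb R^2$, whose operator has condition number at most $\kappa$, and a starting point, for which (3) holds.*

*In each case the whole space may be replaced by any prescribed closed convex set with $0$ in its interior.*

For $w\equiv1$, every sequence decreasing to zero satisfies (2), so no rate is possible. For $w(j)=j$, the rate $o(1/\sqrt T)$ of [2] is sharp. In distance and residual, it remains sharp under strong monotonicity.

The proof starts from the observation that, at a critical step size, both methods simulate an arbitrary Lipschitz flow (an odd one for OGDA) on an operator close to a multiple of the identity. We design a flow that repeatedly comes extremely close to the solution and then moves away again. Each excursion is exponentially shaped, so its contribution to the running sum is comparable to that of its single largest term. The excursions can therefore be made summable, which keeps the step size critical forever.

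That construction matches the operator to the initial step size. For (EG) with (Adapt), no such matching is needed.

**Theorem 2.** *Fix $w$, $q$, a sequence satisfying (2), and $0<\gamma_-\le\gamma_+$. There are one strongly monotone Lipschitz operator on $\mathbb R^2$ with solution $0$, and one nonempty open set of starting points, on which (EG) with (Adapt) satisfies (3) for every $\gamma_1\in[\gamma_-,\gamma_+]$.*

Here the condition number depends on $\gamma_+/\gamma_-$.

### 3.2. Exact Rates and the Necessity of Linear Weights

**Theorem 3.** *Fix (EG) or (OGDA) and a policy (Adapt). The following statements hold for $\mathrm{Gap}_{\mathcal C}(x_T)$, and also with $r(x_T)$ in its place.*

*(a) Let $w(j)=j^p$ with $0\le p<1+1/(2q)$, and put*

$$\alpha=\min\{p/2,\ 1/2-q(p-1)\}.$$

*Then $\mathrm{Gap}_{\mathcal C}(x_T)=o(T^{-\alpha})$ on every instance. For every positive sequence $\varepsilon_T\to0$, some instance in dimension at most three satisfies*

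$$\limsup_{T\to\infty}T^\alpha\,\mathrm{Gap}_{\mathcal C}(x_T)/\varepsilon_T=\infty.$$

*(b) If $w(j)=j^p$ with $p\ge1+1/(2q)$, some planar instance has no polynomial rate.*

*(c) For a general weight, $\mathrm{Gap}_{\mathcal C}(x_T)=O(1/\sqrt T)$ holds on every instance if and only if*

$$0<\inf_jw(j)/j\le\sup_jw(j)/j<\infty.$$

*In that case the rate is $o(1/\sqrt T)$.*

For $q=1/2$, the exponent is $\min\{p,2-p\}/2$. Its unique maximizer is the choice $p=1$ made in [2].

The upper bounds extend the analysis of [2] and appear in Appendix C. The lower bounds appear in Appendix D.

## 4. Conclusions

Linear time weighting is what gives the adaptive policy of [2] its last-iterate rate, and both lighter and heavier weights lose that rate. Our bounds concern subsequences. For light weights this is unavoidable, since Appendix C also shows that (Adapt) has $\sum_tr(x_t)^2<\infty$ whenever $w(j)=O(j)$. We claim no regularity beyond Lipschitz continuity for our operators, and leave open what higher smoothness would change.

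## Appendix A. Further Related Work

Liu et al. [14] used linear time weights to obtain last-iterate rates for AdaGrad-Norm in smooth minimization. For VIs, Shen and Kılınç-Karzan [18] obtain $o(1/\sqrt T)$ with step sizes based on local Lipschitz estimates. Their policies are not of the form (Acc).

The closest negative result we know is that of Ou and Wang [15], who show that the last iterate of *stochastic* AdaGrad can converge arbitrarily slowly. They also use late excursions, produced by pulses of oracle noise. Our excursions must be produced by the dynamics of one fixed monotone operator. Preobrazhenskaia et al. [17] give finite-horizon lower bounds for AdaGrad-Norm in nonsmooth minimization. Cai et al. [5] rule out game-independent rates for optimistic multiplicative weights and related methods, whereas our bounds also exclude instance-dependent constants.

Sharpness of little-$o$ rates on a fixed instance has been studied for proximal and splitting methods in Hilbert space [4, 7]. Our argument for heavy weights combines the slow rotations of [11] with the classical Baire category method.

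## Appendix B. Preliminaries

Every weight satisfies, for $s,t\ge1$ and integers $n\ge1$,

$$w(st)\le Ds^{\log_2D}w(t),\qquad w(s+t)\le Dw(s)w(t),\qquad\sum_{j\le n}w(j)\ge\frac{nw(n)}{2D}.\tag{4}$$

We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathbb D_R=\{|x|\le R\}$. The letters $C,c$ denote positive constants that may change between occurrences.

We use two standard facts. First, a Lipschitz map on $\mathbb R^d$ is monotone if its Jacobian has positive semidefinite symmetric part almost everywhere. This follows by mollification.

Second, we use the Whitney–Glaeser extension theorem [10, 20]. Suppose that a function $f$ and a vector field $g$ on a closed subset of $\mathbb R^d$ satisfy

$$\|g(a)-g(b)\|\le M\|a-b\|,\qquad|f(a)-f(b)-\langle g(b),a-b\rangle|\le M\|a-b\|^2.$$

Then $f$ extends to a $C^1$ function on $\mathbb R^d$ whose gradient extends $g$ and is $C_dM$-Lipschitz.

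## Appendix C. Analysis of the Upper Bounds

The following inequalities are versions of those in [2, 6]. In particular, the residual estimate follows the sum-of-squares argument of [6]. We give one proof for both methods. Fix a solution $x^*$ and put

$$m_t=\|x_t-y_t\|,\qquad E_t=\|x_t-x^*\|^2+\tfrac12d_{t-1}^2,\qquad P_t=\gamma_t^2\big(r(x_t)^2+\|A(x_t)-A(\hat x_t)\|^2\big).$$

**Proposition 4.** *For positive nonincreasing step sizes, there is $C=C(\gamma_1L)$ such that*

$$E_{t+1}\le E_t-\tfrac12m_t^2-\big(\tfrac12-4\gamma_t^2L^2\big)d_t^2,\tag{5}$$

$$P_{t+1}\le P_t-\big(\tfrac12-2\gamma_t^2L^2\big)d_t^2,\qquad P_{t+1}\le C(m_t^2+d_t^2).\tag{6}$$

**Proof.** Test the projection defining $x_{t+1}$ at $x^*$, and the one defining $y_t$ at $x_{t+1}$. Adding the two inequalities and using $\langle A(y_t),y_t-x^*\rangle\ge0$ gives

$$\|x_{t+1}-x^*\|^2\le\|x_t-x^*\|^2-m_t^2-d_t^2+2\gamma_t\langle A(y_t)-A(\hat x_t),y_t-x_{t+1}\rangle.$$

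The last term is at most $2\gamma_tL(m_t+d_{t-1})d_t\le\frac12m_t^2+\frac12d_{t-1}^2+4\gamma_t^2L^2d_t^2$. This proves (5).

For (6), write

$$u=x_t-x_{t+1},\quad v=x_t-y_t,\quad e=\gamma_t(A(x_t)-A(\hat x_t)),\quad f=\gamma_t(A(x_{t+1})-A(y_t)).$$

Let $a$ be the least-norm element of $\gamma_tA(x_t)+\mathcal N_{\mathcal X}(x_t)$, so that $P_t=\|a\|^2+\|e\|^2$. The normal cone inequalities at $x_t$ and $y_t$ give

$$\langle\gamma_tA(x_t),u+v\rangle\le\langle a,u+v\rangle,\qquad\langle\gamma_tA(x_t),u-v\rangle\le\langle v+e,u-v\rangle.$$

Adding these and applying Young's inequality, we get

$$2\langle\gamma_tA(x_t),u\rangle\le P_t+\tfrac14\|u+v\|^2+\tfrac14\|u-v\|^2+\langle v,u-v\rangle=P_t+\|u\|^2-\tfrac12d_t^2.$$

Next, $u+f\in\gamma_tA(x_{t+1})+\mathcal N_{\mathcal X}(x_{t+1})$. Hence $P_{t+1}\le\|u+f\|^2+\|f\|^2$, and monotonicity gives $\langle u+f,u\rangle\le\langle\gamma_tA(x_t),u\rangle$. Therefore

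$$\|u+f\|^2=2\langle u+f,u\rangle-\|u\|^2+\|f\|^2\le P_t-\tfrac12d_t^2+\|f\|^2.$$

Both parts of (6) now follow from $\|f\|\le\gamma_tLd_t$ and $\|u\|\le m_t+d_t$. ∎

**Proposition 5.** *Under (Adapt), the iterates are bounded and*

$$r(x_T)=o\big(w(T)^{-1/2}+M_T^qT^{-1/2}\big),\qquad M_T=\max_{1\le j\le T}w(j)/j.$$

**Proof.** Let $\gamma_\infty=\lim_t\gamma_t$, and note that $M_T\ge1$.

*Case 1: $\gamma_\infty>0$.* Then $\sum_tw(t)d_t^2<\infty$. By (5), the iterates are bounded and $\sum_tm_t^2<\infty$. By (6), $\sum_tP_t<\infty$, and $P_T\le P_t+C\sum_{j\ge t}d_j^2$ for $t\le T$. Averaging over $T/2\le t\le T$ yields

$$P_T\le\frac2T\sum_{t\ge T/2}P_t+\frac C{w(T)}\sum_{j\ge T/2}w(j)d_j^2=o\Big(\frac1T+\frac1{w(T)}\Big).$$

The claim follows from $r(x_T)\le\sqrt{P_T}/\gamma_\infty$.

*Case 2: $\gamma_\infty=0$.* Eventually $\gamma_tL\le1/4$. By (5) and (6), the iterates are bounded, $\sum_tP_t<\infty$, and eventually $P_{t+1}\le P_t-d_t^2/4$. A summable, eventually nonincreasing sequence satisfies $P_T=o(1/T)$.

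Moreover, $\sum_{j\ge t}d_j^2\le4P_t$ for large $t$. Summing over $t$ shows that $\sum_jjd_j^2<\infty$. Thus $S_T\le CM_T$, and $r(x_T)\le S_T^q\sqrt{P_T}=o(M_T^qT^{-1/2})$. ∎

If $w(j)=O(j)$, the bound $S_T\le CM_T$ excludes Case 2, so $\sum_tr(x_t)^2<\infty$.

## Appendix D. Analysis of the Lower Bounds

### D.1. The methods at their critical step size

Put $\lambda_*=1$ for (EG) and $\lambda_*=2/3$ for (OGDA). Let $\mathcal X=\mathbb C$, let $B$ be Lipschitz with $B(0)=0$, and suppose that

$$\gamma_*A=\lambda_*\,\mathrm{id}+\delta B,\qquad|\gamma_t/\gamma_*-1|\le\delta^2\quad\text{for all }t.\tag{7}$$

The step sizes are otherwise arbitrary.

**Proposition 6.** *For small $\delta>0$, the following hold, with constants depending only on the Lipschitz constant of $B$.*

*(a) For (EG), $|y_t|\le|x_t|$ and $x_{t+1}=x_t+\delta B(x_t)+O(\delta^2|x_t|)$.*

*(b) For (OGDA) with $x_1\ne0$, put $u_t=(4y_{t-1}-3x_t)/5$. Then $u_{t+1}=-u_t+O(\delta|u_t|)$, and $x_t,y_{t-1},y_t$ are all $O(|u_t|)$. There is an odd $t_0=t_0(\delta)$ such that $u_{t_0}=x_1/5+O(\delta\log(1/\delta)|x_1|)$ and, for $t\ge t_0$,*

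$$u_{t+2}=u_t+\tfrac95\delta\big(B(u_t)-B(-u_t)\big)+O(\delta^2|u_t|),\qquad x_{t+1}=u_t/3+O(\delta|u_t|).$$

**Proof.** By (7), $\gamma_tA(x)=\lambda_*x+\delta B(x)+O(\delta^2|x|)$.

For (EG), this gives $y_t=-\delta B(x_t)+O(\delta^2|x_t|)$ and $x_{t+1}=x_t-y_t+O(\delta|y_t|)$, proving (a).

For (OGDA), put $z_t=(y_{t-1}+3x_t)/5$. Then $y_{t-1}=u_t+z_t$ and $x_t=(4z_t-u_t)/3$. With $e_t=\gamma_tA(y_{t-1})-\frac23y_{t-1}$ and $e_t'=\gamma_tA(y_t)-\frac23y_t$, the iteration is exactly

$$u_{t+1}=-u_t-\tfrac65e_t+\tfrac35e_t',\qquad z_{t+1}=\tfrac23z_t+\tfrac15e_t-\tfrac35e_t'.$$

Both errors are $O(\delta(|u_t|+|z_t|))$. Initially $u_1=x_1/5$ and $z_1=4u_1$. Induction shows that $u_t\ne0$, that $|z_t|\le4|u_t|$, and that

$$u_{t+1}=-u_t+O(\delta|u_t|),\qquad\frac{|z_{t+1}|}{|u_{t+1}|}\le\frac34\frac{|z_t|}{|u_t|}+O(\delta).$$

Let $t_0$ be the least odd integer with $(3/4)^{t_0-1}\le\delta$. Since $t_0=O(\log(1/\delta))$, the estimate for $u_{t_0}$ follows.

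For $t\ge t_0$ we have $z_t=O(\delta|u_t|)$. Thus $y_{t-1}$, $y_t$ and $x_{t+1}$ equal $u_t$, $-u_t$ and $u_t/3$, respectively, up to $O(\delta|u_t|)$. Consequently,

$$u_{t+1}=-u_t-\tfrac65\delta B(u_t)+\tfrac35\delta B(-u_t)+O(\delta^2|u_t|).$$

Applying this formula twice completes the proof. ∎

### D.2. A vector field with late excursions

Let $Q=\{x:\operatorname{Re}x\ge|\operatorname{Im}x|\}$.

**Proposition 7.** *There are absolute constants $K\ge1$ and $\sigma>0$ with the following property. Put*

$$U=\{x:1<|x|<e^3,\ |\arg x+\tfrac12|<\sigma/2\}.$$

*For every $w$ and $\nu$ satisfying (2), there is a $K$-Lipschitz map $W:\mathbb C\to\mathbb C$, vanishing outside $Q\cap\mathbb D_1$, such that $V=W-\mathrm{id}$ behaves as follows. Given $C_0$, let $h>0$ be sufficiently small. Suppose that $\xi_0\in U$ and*

$$|\xi_{j+1}-\xi_j-hV(\xi_j)|\le C_0h^2|\xi_j|\qquad\text{whenever }\xi_j\in Q.$$

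*Then $\xi_j\in Q$ and $|\xi_j|\le|\xi_0|$ for every $j$, and*

$$\sum_{j\ge0}w(j+1)|\xi_j|^2\le C,\qquad\limsup_{j\to\infty}|\xi_j|/\nu_j=\infty,$$

*where $C$ does not depend on the sequence $(\xi_j)$.*

**Proof.** Write points in the interior of $Q$ as $x=e^{-\zeta}$ with $|\operatorname{Im}\zeta|<\pi/4$, and call $\operatorname{Re}\zeta$ the *depth*. We construct a curve in this strip and a field that keeps approximate orbits near it.

*Step 1: the curve.* Consider the three lanes $\operatorname{Im}\zeta\in\{-\frac12,0,\frac12\}$. Fix an arc in $[0,1]+i[0,\frac12]$ that joins the half-lines $(-\infty,0]$ and $(-\infty,0]+i/2$ into a smooth embedded curve. A *U-turn* is a translated or reflected copy of this arc. Let $\ell_*$ be its length.

The unit-speed curve $\Gamma$ begins with $\Gamma(\ell)=\ell+i/2$ for $\ell\le b_1$. For $k=1,2,\ldots$, it does the following:

1. It follows its current outer lane to depth $b_k$.
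2. It makes a U-turn into the middle lane and returns to depth $a_k<b_k$.
3. It makes a U-turn into the other outer lane and continues toward greater depth.

Let $\tau_k$ be the arclength parameter at the end of the $k$-th return, so that $\Gamma(\tau_k)=a_k$.

Set $a_0=\tau_0=0$ and $b_0=1$. Inductively, put

$$c_k=e^{-b_{k-1}-5},\qquad a_k=b_{k-1}+5+\tfrac12\log w(b_k),$$

and choose the integer $b_k$ so that

$$b_k\ge2a_k,\qquad b_k\ge\tau_{k-1}+2\ell_*,\qquad\sqrt{w(b_k)}\,\nu_{b_k}\le c_k/k.$$

This is possible by (2), because $\log w(b)=O(\log b)$. Since $\tau_k\le\tau_{k-1}+2b_k+2\ell_*$ and $w(b_k)e^{-2a_k}=c_k^2$, we obtain

$$b_k\le\tau_k\le3b_k,\quad e^{-a_k}\ge k\nu_{b_k}\quad(k\ge1),\qquad\sum_{k\ge0}w(b_k)e^{-2a_k}<\infty.\tag{8}$$

On straight pieces the depth changes at unit speed, and U-turns have bounded length. Hence every $\ell\ge-3$ has an index $k\ge0$ with

$$\operatorname{Re}\Gamma(\ell)\ge a_k+|\ell-\tau_k|-C.\tag{9}$$

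*Step 2: the field.* The depth ranges of distinct U-turns are at least three apart, and the lanes are $1/2$ apart. Thus $\Gamma$ is embedded, has uniformly separated strands, and is locally a copy of part of one fixed curve.

It follows that, for an absolute $\sigma\le1/32$, the map

$$(\ell,n)\mapsto\Gamma(\ell)+in\Gamma'(\ell),\qquad|n|<4\sigma,$$

gives smooth coordinates on the $4\sigma$-neighborhood of $\Gamma$. This map and its inverse have first and second derivatives bounded by absolute constants. The neighborhood lies in $|\operatorname{Im}\zeta|\le5/8<\pi/4$.

Fix smooth cutoffs $\chi_1,\chi_2$ with values in $[0,1]$. Let $\chi_1(\ell)$ be $0$ for $\ell\le0$ and $1$ for $\ell\ge1$. Let $\chi_2(n)$ be $1$ for $|n|\le2\sigma$ and $0$ for $|n|\ge3\sigma$. Viewing the coordinate vector fields as complex-valued functions, define

$$v=1+\chi_1(\ell)\chi_2(n)\,(\partial_\ell-n\partial_n-1),$$

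and set $v=1$ outside the neighborhood. On the initial straight piece, $\partial_\ell=1$. Therefore, throughout $|n|\le2\sigma$,

$$\langle\nabla\ell,v\rangle=1,\qquad\langle\nabla n,v\rangle=-\chi_1(\ell)\,n.\tag{10}$$

Define $W(e^{-\zeta})=(1-v(\zeta))e^{-\zeta}$ in the interior of $Q$, and $W=0$ elsewhere. The map $W$ is continuous and, away from the origin, smooth with derivative bounded by an absolute constant. So it is $K$-Lipschitz. It vanishes outside $Q\cap\mathbb D_1$, and $V(e^{-\zeta})=-v(\zeta)e^{-\zeta}$.

*Step 3: approximate orbits stay near the curve.* Write $\xi_j=e^{-\zeta_j}$, and let $(\ell_j,n_j)$ be the coordinates of $\zeta_j$. Initially $-3<\ell_0<0$ and $|n_0|<\sigma/2$.

While $|n_j|\le\sigma$, we have $\zeta_{j+1}=\zeta_j+hv(\zeta_j)+O(h^2)$. Taylor's formula and (10) give

$$\ell_{j+1}=\ell_j+h+O(h^2),\qquad n_{j+1}=(1-h\chi_1(\ell_j))n_j+O(h^2).$$

In particular, $h/2\le\ell_{j+1}-\ell_j\le2h$. There are $O(1/h)$ indices with $\ell_j<1$, and together they increase $|n_j|$ by $O(h)$. At later indices, $|n_{j+1}|\le(1-h)\sigma+O(h^2)\le\sigma$.

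For small $h$, induction therefore gives $|n_j|\le\sigma$, and so $\xi_j\in Q$, for all $j$. The depth increases along the initial straight piece and is positive afterwards. Hence $|\xi_j|\le|\xi_0|$.

*Step 4: the two estimates.* Given $j$, choose $k$ as in (9) for $\ell_j$. Then

$$j+1\le1+2(\ell_j+3)/h\le Cb_k(1+|\ell_j-\tau_k|),$$

where constants may now depend on $h$ and $w$. By (4) and (9),

$$w(j+1)|\xi_j|^2\le C\sum_{k\ge0}w(b_k)e^{-2a_k}e^{-|\ell_j-\tau_k|}.$$

The numbers $\ell_j$ are $h/2$-separated. Summing over $j$ and using (8) proves the first estimate.

For the second, let $j_k$ be the first index with $\ell_{j_k}\ge\tau_k$. Then $j_k\ge\tau_k/(2h)\ge b_k$, and $|\zeta_{j_k}-a_k|\le2h+\sigma\le1$. By (8),

$$|\xi_{j_k}|\ge e^{-a_k-1}\ge k\nu_{j_k}/e.\qquad∎$$

### D.3. Proof of Theorem 1

*The operator.* Take $W$ from Proposition 7 and put $H=W+K\Pi_Q$. Its Jacobian is $DW+KI$ inside $Q$ and $D\Pi_Q$ outside. Hence $H$ is monotone and $2K$-Lipschitz. It vanishes on $-Q$, which is the polar cone of $Q$.

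Let $\gamma_*=\Phi(0)$ and define $A$ by (7), with

$$B=H-(K+1)\,\mathrm{id}\quad\text{for (EG)},\qquad B=H-\tfrac{K+1}2\,\mathrm{id}\quad\text{for (OGDA)}.$$

Then $A=\mu\,\mathrm{id}+(\delta/\gamma_*)H$, where $\gamma_*\mu=\lambda_*-O(\delta)$. For small $\delta$, this operator is strongly monotone with condition number at most $\kappa$. For $x\in Q$, we have $B(x)=V(x)$ in the first case and $B(x)-B(-x)=V(x)$ in the second.

*Arbitrary step sizes in the window.* Fix a nonempty open set $U_0$ whose closure lies in $U$, and then fix $\delta$ sufficiently small. Consider any step sizes satisfying (7). By Proposition 6, we may apply Proposition 7 as follows:

- for (EG), with $x_1\in U_0$, $\xi_j=x_{j+1}$ and $h=\delta$;
- for (OGDA), with $x_1\in5U_0$, $\xi_j=u_{t_0+2j}$ and $h=9\delta/5$.

On $Q$ we have $\operatorname{Re}\xi\ge|\xi|/\sqrt2$. In particular, for (OGDA), $\operatorname{Re}x_{t_0+2j+1}\ge|\xi_j|/5$. Using (4) and the monotonicity of $\nu$, we obtain for both methods

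$$\sum_tw(t)\big(|x_t|^2+|\hat x_t|^2+|y_t|^2\big)\le C_1,\qquad\limsup_T\frac{\operatorname{Re}x_T}{\nu_T}=\infty.\tag{11}$$

The constant $C_1$ is independent of the step sequence and of the starting point in the indicated set.

*The policy stays in the window.* Replace $A$ by $A_\rho(x)=\rho A(x/\rho)$, and multiply the starting points by $\rho$. This preserves $\mu$ and $L$. For a given step sequence, it multiplies all iterates by $\rho$.

Suppose that the steps $\gamma_1,\ldots,\gamma_t$ generated by (Acc) satisfy (7). Extend them by the constant $\gamma_*$ and apply (11). This gives

$$\sum_{j\le t}w(j)\psi_j\le C_1L^2\rho^2\max_{|\gamma/\gamma_*-1|\le\delta^2}\Lambda(\gamma).$$

For sufficiently small $\rho$, independently of $t$, continuity of $\Phi$ places $\gamma_{t+1}$ in the window too. Since $\gamma_1=\gamma_*$, all steps satisfy (7). Part (a) follows from (11) and $|A_\rho(x)|\ge\mu|x|$.

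*Part (b).* On $\mathbb C\times\mathbb R$, define

$$\tilde A(x,s)=(A_\rho(x)+2\mu s,\ \mu s).$$

This operator is monotone because $\mu|\Delta x|^2+2\mu\,\Delta s\operatorname{Re}\Delta x+\mu(\Delta s)^2\ge0$. Its only zero is the origin. The plane $s=0$ is invariant, and the preceding argument applies to runs in that plane.

For $R>0$ we have $A_\rho(-R)=-\mu R$, so $\tilde A(-R,R)=(\mu R,\mu R)$. Every test domain contains $(-R,R)$ for some $R>0$. Testing at that point gives

$$\mathrm{Gap}_{\mathcal C}(x_T,0)\ge\mu R\operatorname{Re}x_T,$$

and (11) proves (b).

*Part (c).* The map $N=A_\rho-\mu\,\mathrm{id}$ is $O(\delta\mu)$-Lipschitz. On the diagonal of $\mathbb R^2\times\mathbb R^2$, prescribe $f(x,x)=0$ and $\nabla f(x,x)=(N(x),-N(x))$. This vector is orthogonal to the diagonal, so the Whitney–Glaeser theorem gives an extension $f$ with $O(\delta\mu)$-Lipschitz gradient. Consider

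$$\mathcal L(a,b)=\tfrac\mu2\big(|a|^2-|b|^2\big)+f(a,b).$$

For small $\delta$, this function is strongly convex-strongly concave, and $(\nabla_a\mathcal L,-\nabla_b\mathcal L)$ has condition number at most $\kappa$. At $(x,x)$ this operator equals $(A_\rho(x),A_\rho(x))$. Runs on the diagonal therefore duplicate the planar runs. The window argument applies with its bound multiplied by two, proving (c).

Finally, all iterates in the three constructions are $O(\rho)$. For small $\rho$, projection onto a prescribed convex neighborhood of the origin is inactive. ∎

### D.4. Proof of Theorem 2

We surround the previous field with a radial region that the iterates can cross only once the step size is critical.

Put $G=\gamma_+/\gamma_-$, $\beta=1/(4G)$ and $R=5G^{1/\beta}$. Define a continuous profile $\lambda$, linear on $[4,5]$, by

$$\lambda(s)=1-\delta\quad(s\le4),\qquad\lambda(s)=\max\{(s/5)^{-\beta},1/G\}\quad(s\ge5).$$

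Let $\bar\lambda$ equal $1$ on $[0,5]$ and $\lambda$ elsewhere. Then

$$(1-\delta)\bar\lambda\le\lambda\le\bar\lambda\le1,\qquad\bar\lambda(\theta s)\le\theta^{-\beta}\bar\lambda(s)\quad(0<\theta\le1).\tag{12}$$

Set $F(x)=\lambda(|x|)x+\delta W(x)$, with $\delta$ small in terms of $G$. The Jacobian of the radial term is symmetric, with eigenvalues $\lambda(s)$ and $\lambda(s)+s\lambda'(s)$ at radius $s$. Both are bounded and at least $1/(4G)$. Thus $F$ is Lipschitz and $1/(8G)$-strongly monotone. On $\mathbb D_4$ it equals $\mathrm{id}+\delta V$.

The instance is $A(x)=\gamma_-^{-1}\rho F(x/\rho)$. Divide all iterates by $\rho$, keeping their names. They follow (EG) for $F$ with steps $g_t=\gamma_t/\gamma_-$, where $g_1\in[1,G]$, and

$$S_{t+1}=S_t+\rho^2w(t)d_t^2.$$

Start in the open set $R<|x_1|<2R$, $|\arg x_1+\frac12|<\sigma/4$. Let $t_*\le\infty$ be the first time that $|x_t|\le4$. All estimates below are uniform in $x_1$ and $g_1$, and their constants do not depend on $\rho$.

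*Step 1: the approach is almost radial.* We claim that

$$g_t\bar\lambda(|x_t|)\le1\qquad(t\le t_*).\tag{13}$$

This holds at $t=1$. Assume it holds at some $t<t_*$. Then $y_t=\theta_tx_t$, where $\theta_t=1-g_t\lambda(|x_t|)\in[0,1)$, and

$$x_{t+1}=\big(1-\eta_t(1+e_t)\big)x_t,\qquad\eta_t=g_t\theta_t\lambda(\theta_t|x_t|),\qquad|e_t|\le2K\delta\le\tfrac14.$$

By (12), $\eta_t\le G\theta_t$ and $\eta_t\le\sqrt{\theta_t}(1-\theta_t)/(1-\delta)\le2/5$. Hence

$$\max\{\tfrac12,e^{-4\eta_t}\}\le\frac{|x_{t+1}|}{|x_t|}\le e^{-\eta_t/2},\qquad\Big|\arg\frac{x_{t+1}}{x_t}\Big|\le4K\delta\eta_t.\tag{14}$$

If $|x_t|\le5$, then $g_{t+1}\le g_t\le1$, so (13) persists. Otherwise, (12) and (14) give

$$g_{t+1}\bar\lambda(|x_{t+1}|)\le(1-\theta_t)e^{4\beta\eta_t}\le(1-\theta_t)e^{\theta_t}\le1.$$

This proves (13).

By (14), $\sum_{t<t_*}\eta_t\le2\log R$. For small $\delta$, the total change of argument is therefore less than $\sigma/4$. If $t_*$ is finite, it follows that $2<|x_{t_*}|\le4$, that $x_{t_*}\in U$, and that $g_{t_*}\le1$.

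*Step 2: the step size barely undershoots.* For $t<t_*$, we have $d_t=g_t|F(y_t)-F(x_t)|$. Strong monotonicity and boundedness give $cg_t^2\le d_t\le4R$.

Let $t_1\ge2$ be the first time that $|x_t|\le4$ or $g_t<1-\delta^2/4$. Before $t_1$, the sum $S_t$ is bounded and $d_t$ is bounded below. Hence $t_1$ is finite and, by (4),

$$\rho^2(t_1-2)w(t_1)\le C.$$

For every integer $n\ge1$, this implies $\rho^2w(t_1)\le\max\{\rho^2w(n+2),C/n\}$. Thus $\rho^2w(t_1)\to0$ as $\rho\to0$.

Put $N=\lceil32G\delta^{-2}\log R\rceil$. Between times $t_1-1$ and $\min\{t_*,t_1+N+1\}$, the sum $S_t$ increases by at most $C\rho^2w(t_1)$. For small $\rho$, it follows that $g_t\ge1-\delta^2/2$ throughout this interval.

At each time of the interval with $t_1\le t<t_*$, we have $\theta_t\ge\delta^2/4$, and so $\eta_t\ge\delta^2/(16G)$. Since $\sum_{t<t_*}\eta_t\le2\log R$, this forces $t_*\le t_1+N$. We conclude that

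$$1-\delta^2/2\le g_{t_*}\le1,\qquad\rho^2w(t_*)\to0\quad\text{as }\rho\to0.$$

*Step 3: the step size remains critical.* As long as $g_t\ge1-\delta^2$, Propositions 6(a) and 7 apply from time $t_*$ with $B=V$. Indeed, they keep all query points in $\mathbb D_4$, where $F=\mathrm{id}+\delta V$. By (4), the further increase of $S_t$ is at most

$$C\rho^2\sum_{j\ge0}w(t_*+j)|\xi_j|^2\le C\rho^2w(t_*).$$

For small $\rho$, the induction used in Section D.3 therefore keeps $g_t$ in $[1-\delta^2,1]$ forever. Proposition 7 now gives (3). ∎

### D.5. Heavy weights and the proof of Theorem 3

**Proposition 8.** *Fix either method and a policy (Adapt), and put $\omega=2q/(1+4q)$. Suppose that, along an infinite set $\mathcal T\subseteq\mathbb N$, positive numbers $\nu_T$ satisfy*

$$\nu_T\to0,\qquad\nu_T^2\sum_{j=1}^T\big(1+\nu_T^4jw(j)\big)^{-\omega}\to0.\tag{15}$$

*Then there is a monotone Lipschitz operator on $\mathbb C$, vanishing at $0$, such that the run from $x_1=1$ satisfies $\limsup_{T\in\mathcal T}\mathrm{Gap}_{\mathcal C}(x_T)/\nu_T=\infty$ for every compact neighborhood $\mathcal C$ of $0$.*

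**Proof.** Let $L_0=1/(8\gamma_1)$. Let $\mathcal M_0$ consist of the monotone maps that have Lipschitz constant less than $L_0$ and vanish near the origin. Its closure $\mathcal M$ under locally uniform convergence is a nonempty complete metric space. All members of $\mathcal M$ are monotone, $L_0$-Lipschitz and zero at the origin.

For every member of $\mathcal M$, the iterates satisfy

$$|\hat x_t-x_t|\le\tfrac12|x_t|,\qquad|y_t-x_t|\le\tfrac14|x_t|,\qquad|x_{t+1}-x_t|\le\tfrac14|x_t|.\tag{16}$$

Indeed, the first inequality holds at $t=1$, and it implies the other two because $\gamma_tL_0\le1/8$. Together they give $d_t\le\frac18|y_t-\hat x_t|\le\frac18|x_{t+1}|$, which implies the first inequality at time $t+1$.

*Step 1: small rotations may be added.* For $0<\epsilon\le1/2$, put $\varrho=\frac12\epsilon e^{-2/\epsilon}$ and

$$\phi(s)=\min\{1,\max\{0,1+\tfrac\epsilon2\log(s/\epsilon)\}\},\qquad N_\epsilon(x)=i\phi(|x|)x+\epsilon\big(x-\Pi_{\mathbb D_\varrho}x\big).$$

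The Jacobian of the first summand has symmetric part of norm at most $\epsilon/2$, and it vanishes for $|x|<2\varrho$. The Jacobian of the second is positive semidefinite, and at least $\frac\epsilon2I$ for $|x|>2\varrho$. Thus $N_\epsilon$ is monotone.

It is also $2$-Lipschitz, vanishes near $0$, and tends locally uniformly to $i\,\mathrm{id}$ as $\epsilon\to0$. Consequently, for each $A_0\in\mathcal M_0$, we have $A_0+i\nu\,\mathrm{id}\in\mathcal M$ for all small $\nu>0$.

*Step 2: a small rotation delays convergence.* Let $A_0\in\mathcal M_0$ vanish on $\mathbb D_{2R}$, where $R\le1$, and fix $N\ge1$. Run the method on $A_0+i\nu\,\mathrm{id}$ with $\nu=N\nu_T$. We claim that $|x_T|\ge R/2$ for all large $T\in\mathcal T$.

Otherwise, let $t_1\le T$ be the first time that $|x_t|<R/2$. Let $t_0-1$ be the last earlier time that $|x_t|\ge R$. By (16), $|x_{t_0}|\ge3R/4$.

For $t_0\le t<t_1$, both query points lie in $\mathbb D_{2R}$, and $R/4\le|\hat x_t|\le3R/2$. Writing $\eta_t=\gamma_t\nu\le1$, we have

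$$y_t=x_t-i\eta_t\hat x_t,\qquad x_{t+1}=(1-i\eta_t)x_t-\eta_t^2\hat x_t.$$

Hence $|x_{t+1}|\ge|x_t|-\frac32R\eta_t^2$, which forces

$$\nu^2\sum_{t=t_0}^{t_1-1}\gamma_t^2\ge\tfrac16.\tag{17}$$

On the other hand, $d_t=\eta_t|y_t-\hat x_t|\ge\eta_t(\eta_t|\hat x_t|-d_{t-1})$. Thus $d_t+d_{t-1}\ge\eta_t^2R/4$, and

$$S_{t+1}^{1+4q}-S_{t-1}^{1+4q}\ge S_t^{4q}\,w(t-1)(d_t^2+d_{t-1}^2)\ge\frac{R^2}{32}\nu^4w(t-1).$$

Sum this over $t_0\le t<t_0+j$, and use (4), $t_0\ge2$ and $S_t\ge S_1$. We obtain

$$\gamma_{t_0+j}^2\le C\big(1+\nu^4jw(j)\big)^{-\omega}\qquad(1\le j\le t_1-t_0),$$

with $C$ independent of $T$. By (15), the left side of (17) tends to zero. This contradiction proves the claim.

Testing the gap on $\mathbb D_s$, where $s\le R$, now gives

$$\mathrm{Gap}_{\mathbb D_s}(x_T)=\nu s|x_T|\ge NsR\,\nu_T/2.\tag{18}$$

*Step 3: one fixed instance.* Define

$$\mathcal G_n=\{A\in\mathcal M:\ \mathrm{Gap}_{\mathbb D_{1/n}}(x_T)>n\nu_T\text{ for some }T\in\mathcal T,\ T\ge n\}.$$

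For fixed $T$, the iterate and its gap depend continuously on $A$, so $\mathcal G_n$ is open.

Given $A_0\in\mathcal M_0$, take $s=\min\{R,1/n\}$ and $N>2n/(sR)$. By Step 1 and (18), the operator $A_0+iN\nu_T\,\mathrm{id}$ belongs to $\mathcal G_n$ for all large $T\in\mathcal T$. These operators converge to $A_0$, so $\mathcal G_n$ is dense.

By Baire's theorem, $\bigcap_n\mathcal G_n$ is nonempty. Any of its members has the required property. ∎

**Proof of Theorem 3.** All upper bounds follow from Proposition 5 and (1). Since the iterates are bounded, (1) also transfers every lower bound from the gap to the residual.

*(a)* For $p\le1$, apply Theorem 1(b) with $\nu_T=T^{-p/2}\sup_{t\ge T}\varepsilon_t$.

For $1<p<1+1/(2q)$, take $\nu_T=\varepsilon_TT^{-\alpha}$. Since $\omega(p+1)<1$, the second expression in (15) is at most

$$C\nu_T^{2-4\omega}T^{1-\omega(p+1)}=C(\nu_TT^\alpha)^{2/(1+4q)}\to0.$$

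Proposition 8 applies.

*(b)* Here $\omega(p+1)\ge1$, so the same expression is at most $C\nu_T^{2/(1+4q)}\log T$. Apply Proposition 8 with $\nu_T=(\log T)^{-(1+4q)}$.

*(c)* Take $\nu_T=T^{-1/2}$. If $\inf_jw(j)/j=0$, then (2) holds and Theorem 1(b) applies.

If $\sup_jw(j)/j=\infty$, choose $\mathcal T$ along which $w(T)/T\to\infty$. For any $\theta\in(0,1)$, splitting the sum at $j=\theta T$ and using (4) gives

$$\frac1T\sum_{j=1}^T\Big(1+\frac{jw(j)}{T^2}\Big)^{-\omega}\le\theta+C_\theta\Big(\frac{w(T)}T\Big)^{-\omega}.$$

Letting $T\to\infty$ in $\mathcal T$ and then $\theta\to0$ verifies (15), so Proposition 8 applies.

In either case, one fixed instance satisfies $\limsup_T\sqrt T\,\mathrm{Gap}_{\mathcal C}(x_T)=\infty$. ∎
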